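# LIPSCHITZ MODULUS OF THE PARETO CRITICAL SET OF FULLY PERTURBED MULTIOBJECTIVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study programs with finitely many $C^2$ objectives and inequality constraints, all of which are perturbed. We characterize the Aubin property of the mapping that assigns to each problem its Pareto critical points, and we compute its exact Lipschitz modulus. Both results involve only the nominal point and the first two derivatives of the data there. Neither assumes independent active gradients or unique multipliers. For convex programs they apply to the efficient set itself. For linear programs they yield a vector form of the Nürnberger condition, the case of one objective being due to Cánovas, Parra and Toledo. With $q$ objectives and $C^{q+1}$ data, almost every perturbed problem has the Aubin property at all its critical points.

**Key words:** *multiobjective optimization, Pareto set, Aubin property, Lipschitz modulus, full perturbations*

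**Mathematics Subject Classification:** *90C31, 90C29, 49J53, 49K40.*

## 1 Introduction

This paper determines when the Pareto critical set of a smooth, inequality constrained multiobjective program is Lipschitz stable under perturbations of all the data, and with which modulus. For convex programs the same answer holds for the efficient set.

The starting point is [4], which treats linear programs with one objective. There the Aubin property of the argmin mapping is equivalent to the Nürnberger condition, and the modulus is $\|\bar x\|+1$ times the largest norm of the inverse of an optimal basis. The proofs in [4], like those for canonical perturbations in [1, 2], use the fact that a stable solution is unique. With several objectives the solutions typically form a nonconvex continuum. Scalarization does not remove the difficulty: the efficient set can be Lipschitz stable at a point where no weighted-sum problem is (Example 4.5).

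Following Smale [18], we view the critical set as the inverse image of a fixed set $\Sigma$ of first-order data. Under full perturbations the map involved is a submersion, so Mordukhovich's criterion reduces both questions to the limiting normal cone of $\Sigma$. The main work is to compute this cone at its singular points, where multipliers are not unique and gradients lose rank.

Section 2 presents the model and the tools. Section 3 computes the normal cone and characterizes the Aubin property (Theorem 3.6). It then treats locally efficient points, convex programs and genericity. Section 4 gives the modulus (Theorem 4.1), specializes it to linear programs, and ends with two examples. Theorems 3.6 and 4.1 are the main contributions. For nonconvex programs they concern critical points. We characterize the case in which these are stable and remain locally efficient (Theorem 3.7), but not the Aubin property of a general nonconvex efficient set.

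In vector optimization, the closest results are those of Chuong, Huy and Yao [5] and Chuong and Yao [6]. They give sufficient conditions for linear and convex semi-infinite programs by imposing Nürnberger-type conditions on the scalarizations. Such conditions fail at every point of an efficient edge of a linear program. Coderivatives of frontier and solution mappings are studied in [11], and Lipschitz moduli of epigraphical Pareto front mappings, under right-hand-side perturbations, in [3]. The generic structure and stability of critical sets go back to [8, 18], and the generic Aubin property of semialgebraic mappings can be found in [7]. We know of no earlier necessary and sufficient condition in terms of the data, nor of an exact modulus, for the efficient set, even in the linear case.

For one objective, the Lipschitz stability of primal-dual pairs is well understood [9, 10, 15], and it forces the multiplier to be unique. Coderivatives are applied to totally perturbed problems with one constraint in [12]. For primal solutions under canonical perturbations, Klatte and Kummer [13] showed that strong Lipschitz stability is not determined by derivatives up to a fixed order. For the Aubin property under full perturbations two derivatives suffice, whatever the number of objectives.

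## 2 The Model and Preliminaries

### 2.1 The model

Let $I$ and $T$ be disjoint finite sets, with $|I|=q\ge1$, and let $f_k:\mathbb R^n\to\mathbb R$, $k\in I\cup T$, be of class $C^2$. For $p=(a,b)\in\mathcal P:=(\mathbb R^n)^{I\cup T}\times\mathbb R^T$ consider

$$P(p):\quad\begin{array}{ll}\text{minimize}&\big(f_i(x)+a_i'x\big)_{i\in I}\\ \text{subject to}&f_t(x)+a_t'x\le b_t,\quad t\in T.\end{array}$$

Linear programs correspond to $f_k=0$. *Full* perturbations change all of $p$, while *canonical* ones keep $a_t$, $t\in T$, fixed. Theorem 3.6 will show that stability under full perturbations extends to arbitrary small $C^2$ perturbations.

As in [4], $\mathbb R^n$ carries any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and

$$\|p\|:=\max\Big\{\max_{k\in I\cup T}\|a_k\|_*,\ \max_{t\in T}|b_t|\Big\}.$$

We write

$$m_k(p,x):=\nabla f_k(x)+a_k,\qquad r_t(p,x):=f_t(x)+a_t'x-b_t .$$

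A feasible point is *efficient* if no feasible point is at least as good in every objective and better in one. A feasible point $x$ is *(Pareto) critical* if

$$0\in\operatorname{conv}\{m_k(p,x): k\in I,\ \text{or } k\in T \text{ and } r_k(p,x)=0\}.$$

Let $\mathcal S(p)$ and $\mathcal C(p)$ be the sets of efficient and critical points. The graph of $\mathcal C$ is closed. By the Fritz John conditions, a point that is efficient in some open neighborhood of itself is critical. In particular, $\mathcal S(p)\subset\mathcal C(p)$.

### 2.2 The Aubin property and normal cones

A multifunction $\mathcal M:\mathcal P\rightrightarrows\mathbb R^n$ has the *Aubin property* at $(\bar p,\bar x)\in\operatorname{gph}\mathcal M$ if there are $\kappa\ge0$ and neighborhoods $V$ of $\bar p$ and $W$ of $\bar x$ such that

$$d(x,\mathcal M(\tilde p))\le\kappa\|p-\tilde p\|\quad\text{for all }p,\tilde p\in V,\ x\in\mathcal M(p)\cap W.$$

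The infimum of such $\kappa$ is the *Lipschitz modulus* $\operatorname{lip}\mathcal M(\bar p,\bar x)$.

A vector $\zeta$ is a *regular normal* to a closed set $\Sigma$ at $z\in\Sigma$ if $\langle\zeta,\tilde z-z\rangle\le o(\|\tilde z-z\|)$ for $\tilde z\in\Sigma$. The *limiting normal cone* $N_\Sigma(z)$ consists of the limits of regular normals at points tending to $z$.

The next statement combines Mordukhovich's criterion [14, Thm. 4.10] with the rule for normals to inverse images [17, Exercise 6.7]. Throughout, $\sup\emptyset=0$.

**Theorem 2.1.** *Suppose that $\operatorname{gph}\mathcal M$ coincides near $(\bar p,\bar x)$ with $J^{-1}(\Sigma)$, where $\Sigma$ is closed, $J$ is $C^1$ and $D_pJ(\bar p,\bar x)$ is surjective. Then $\mathcal M$ has the Aubin property at $(\bar p,\bar x)$ if and only if $D_xJ(\bar p,\bar x)^*\zeta\neq0$ for every nonzero $\zeta\in N_\Sigma(J(\bar p,\bar x))$. In that case, with the dual norms and $\zeta$ ranging over those normals,*

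$$\operatorname{lip}\mathcal M(\bar p,\bar x)=\sup_\zeta\frac{\|D_pJ(\bar p,\bar x)^*\zeta\|_*}{\|D_xJ(\bar p,\bar x)^*\zeta\|_*}.$$

### 2.3 Multipliers and essential constraints

Fix $(\bar p,\bar x)\in\operatorname{gph}\mathcal C$ and let $\bar T:=\{t\in T:r_t(\bar p,\bar x)=0\}$. We consider matrices $M$ with rows $m_k'$, $k\in I\cup\bar T$, and write $M_S$ for the rows indexed by $S$. The nominal matrix $\bar M$ is given by $\bar m_k:=m_k(\bar p,\bar x)$. Vectors indexed by a subset of $I\cup\bar T$ are extended by zeros when necessary.

The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds for $M$ if $0\notin\operatorname{conv}\{m_t:t\in\bar T\}$. When no matrix is named, it refers to $\bar M$. For $Z\subset\bar T$ put

$$\Lambda(M,Z):=\Big\{\mu\ge0:\ \operatorname{supp}\mu\subset I\cup Z,\ M'\mu=0,\ \sum_{i\in I}\mu_i=1\Big\}.$$

When this set of *multipliers* is nonempty, the set of *essential* constraints is

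$$E(M,Z):=\{t\in Z:\ \mu_t>0\text{ for all }\mu\in\Lambda(M,Z)\}.$$

If MFCQ holds, it holds for all $M$ near $\bar M$. For these $M$ the sets $\Lambda(M,Z)$ are uniformly bounded polytopes, and every nonzero $\mu\ge0$ with $M'\mu=0$ has $\mu_I\ne0$. Finally, we write

$$H(\mu):=\sum_k\mu_k\nabla^2f_k(\bar x).$$

**Lemma 2.2.** *Let MFCQ hold for $M$, let $\Lambda(M,Z)\neq\emptyset$, and put $K:=I\cup Z$ and $E:=E(M,Z)$.*

*(i) If $S$ is the support of a vertex of $\Lambda(M,Z)$, then $\operatorname{rank}M_S=|S|-1$. If moreover $M_K\xi\le0$ for some $\xi\ne0$, then $M_S\xi=0$ and $|S|\le n$.*

*(ii) For each $t\in E$ there is $d^t\in\mathbb R^n$ such that $w^t:=M_Kd^t$ satisfies*

$$w^t_t=-1,\qquad w^t_k=0\ \ (k\in E\setminus\{t\}),\qquad w^t_k\ge0\ \ (k\in K\setminus E).\tag{2.1}$$

*Proof.* (i) A vertex $\mu$ spans an extreme ray of $\{\lambda\in\mathbb R^K_+:M_K'\lambda=0\}$, so it spans $\ker M_S'$. If $M_K\xi\le0$, then $0=\mu'M\xi$ is a sum of nonpositive terms. Hence $M_S\xi=0$ and $|S|-1\le n-1$.

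(ii) Otherwise Farkas' lemma gives $\lambda\in\mathbb R^K$ with $M_K'\lambda=0$, $\lambda_t<0$ and $\lambda\ge0$ on $K\setminus E$. Take $\mu\in\Lambda(M,Z)$ and the first $\tau>0$ at which a coordinate of $\mu+\tau\lambda$ in $E$ vanishes. This vector is nonnegative and its $I$-part is nonzero. After normalization it belongs to $\Lambda(M,Z)$, contrary to the definition of $E$. □

## 3 Characterization of the Aubin Property

Define the closed set

$$\Sigma:=\Big\{(M,r):\ r\in\mathbb R^{\bar T},\ r\le0,\ 0\in\operatorname{conv}\{m_k:k\in I\cup Z(r)\}\Big\},$$

where $Z(r):=\{t\in\bar T:r_t=0\}$. Near $(\bar p,\bar x)$ we have $\operatorname{gph}\mathcal C=J^{-1}(\Sigma)$ for

$$J(p,x):=\big((m_k(p,x))_{k\in I\cup\bar T},\ (r_t(p,x))_{t\in\bar T}\big).$$

This map is $C^1$, its derivative in $p$ is surjective, and $J(\bar p,\bar x)=(\bar M,0)$. For index sets $Z\subset\bar T$ and $E$, and for $\xi\in\mathbb R^n$, put

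$$Y(Z,E):=\{\eta\in\mathbb R^{\bar T}:\ \operatorname{supp}\eta\subset Z,\ \eta_t\ge0\text{ for }t\notin E\},\qquad Z_\xi:=\{t\in\bar T:\bar m_t'\xi\le0\}.$$

The cone $N_\Sigma(\bar M,0)$ will be described by two families, both determined by $\bar M$.

**Definition 3.1.** (i) A *critical triple* $(\mu,\xi,S)$ consists of $\mu\in\Lambda(\bar M,\bar T)$, $\xi\in\mathbb R^n\setminus\{0\}$ and $S\subset I\cup\bar T$ such that

$$\operatorname{supp}\mu\subset S,\qquad|S|\le n,\qquad\bar M_S\xi=0,\qquad\bar M_I\xi\le0.$$

(ii) Let $E\subset Z\subset\bar T$ and $K:=I\cup Z$. The pair $(Z,E)$ is *admissible* if there are $\mu\in\Lambda(\bar M,Z)$ and vectors $w^t\in\mathbb R^K$, $t\in E$, that satisfy (2.1), are orthogonal to $\mu$, and together with the columns of $\bar M_K$ span a space of dimension at most $n$.

If $\operatorname{rank}\bar M_K=n$, the last requirement says that each $w^t$ has the form $\bar M_Kd^t$. If the rank is smaller, it allows for the directions that a perturbation can add to the column space.

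We begin with the regular normals. Matrices are paired by the trace inner product.

**Lemma 3.2.** *Let $(M,r)\in\Sigma$, let MFCQ hold for $M$, and put $Z:=Z(r)$, $K:=I\cup Z$ and $E:=E(M,Z)$. Then $(U,\eta)$ is a regular normal to $\Sigma$ at $(M,r)$ if and only if $\eta\in Y(Z,E)$ and either $U=0$ or*

$$\Lambda(M,Z)=\{\mu\}\quad\text{and}\quad U=-\mu\xi'\ \text{ with }M_K\xi\le0.$$

*Proof.* Let $(U,\eta)$ be a regular normal. We stay in $\Sigma$ if we move $r_t$ slightly for one $t\notin Z$, or decrease $r_t$ for one $t\in Z\setminus E$. Hence $\eta\in Y(Z,E)$.

Let $\mu\in\Lambda(M,Z)$. Since $(M+X,r)\in\Sigma$ whenever $X'\mu=0$, we have $U=-\mu\xi'$ for some $\xi$. Distinct multipliers are not proportional, so $U=0$ unless $\mu$ is the only one. For $k\in K$ and $\tau>0$ put

$$\mu^\tau:=\mu+\tau e_k,\qquad X_\tau:=-\tau\,\mu^\tau m_k'/\|\mu^\tau\|_2^2 .$$

Then $(M+X_\tau)'\mu^\tau=0$, so $(M+X_\tau,r)\in\Sigma$. As $\langle U,X_\tau\rangle=\tau m_k'\xi+o(\tau)$, we get $m_k'\xi\le0$.

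Conversely, let $(M^\nu,r^\nu)\to(M,r)$ in $\Sigma$, with multipliers $\mu^\nu$. These are bounded, eventually supported in $K$, and cluster only in $\Lambda(M,Z)$. Thus, for large $\nu$, $\mu^\nu_t>0$ and $r^\nu_t=0$ for all $t\in E$. This gives $\eta'(r^\nu-r)\le0$ for $\eta\in Y(Z,E)$. If $\Lambda(M,Z)=\{\mu\}$ and $M_K\xi\le0$, then $\mu^\nu\to\mu$, and

$$\langle-\mu\xi',M^\nu-M\rangle=(\mu^\nu)'M\xi+o(\|M^\nu-M\|)\le o(\|M^\nu-M\|).\qquad\square$$

Next we show that the objects of Definition 3.1 arise from nearby matrices.

**Lemma 3.3.** *Assume MFCQ.*

*(i) Let $(\mu,\xi,S)$ be a critical triple. There are $M^\nu\to\bar M$ and $\mu^\nu\to\mu$ such that $\Lambda(M^\nu,Z_\xi)=\{\mu^\nu\}$, $\operatorname{supp}\mu^\nu=S$, $M^\nu_S\xi=0$, and $(m_k^\nu)'\xi<0$ for $k\in(I\cup Z_\xi)\setminus S$.*

*(ii) Let $(Z,E)$ be admissible. There are $M^\nu\to\bar M$ with $\Lambda(M^\nu,Z)\ne\emptyset$ and $E\subset E(M^\nu,Z)$.*

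*Proof.* (i) Choose nonnegative $\mu^\nu\to\mu$ with support $S$ and $\sum_{i\in I}\mu_i^\nu=1$. The space

$$L^\nu:=\{X\in\mathbb R^{S\times n}:X'\mu^\nu=0,\ X\xi=0\}$$

contains the matrix obtained by projecting the columns of $\bar M_S$ onto $(\mu^\nu)^\perp$, and these matrices tend to $\bar M_S$. In suitable bases $L^\nu$ is the space of all $(|S|-1)\times(n-1)$ matrices. As $|S|\le n$, those of rank $|S|-1$ are dense in it.

Choose $M^\nu_S\in L^\nu$ of that rank with $M^\nu_S\to\bar M_S$, and put $m^\nu_k:=\bar m_k-\xi/\nu$ for $k\notin S$. Multiplying by $\xi$ shows that every element of $\Lambda(M^\nu,Z_\xi)$ is supported in $S$. By the rank condition it equals $\mu^\nu$.

(ii) Take $K$, $\mu$ and $w^t$ as in Definition 3.1. Let the columns of $X\in\mathbb R^{K\times n}$ span the space mentioned there. Then $X'\mu=0$ and $\bar M_K=XQ$ for some $n\times n$ matrix $Q$. For small $\varepsilon>0$, the matrix $\hat M:=X(Q+\varepsilon\,\mathrm{Id})$ has the same column space as $X$. So $w^t=\hat Md^t$ for some $d^t$. Define

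$$m^\varepsilon_t:=\hat m_t\quad(t\in E),\qquad m^\varepsilon_k:=\hat m_k-\varepsilon\sum_{t\in E}\hat m_t\quad(k\in K\setminus E),$$

and keep the nominal rows outside $K$. Then $M^\varepsilon\to\bar M$ as $\varepsilon\downarrow0$.

Adding $\varepsilon\sum_{k\in K\setminus E}\mu_k$ to each coordinate of $\mu$ in $E$ gives an element of $\Lambda(M^\varepsilon,Z)$. For any $\lambda$ in this set and any $t\in E$, the equality $\lambda'M^\varepsilon d^t=0$ reads

$$\lambda_t=\sum_{k\in K\setminus E}\lambda_k(w^t_k+\varepsilon).$$

The right-hand side is positive because $\lambda_I\ne0$. □

The following proposition is the key step of the paper.

**Proposition 3.4.** *Under MFCQ, $N_\Sigma(\bar M,0)$ consists exactly of the following pairs:*

*(A) $(-\alpha\mu\xi',\eta)$, where $(\mu,\xi,S)$ is a critical triple, $\alpha\ge0$ and $\eta\in Y(Z_\xi,S)$;*

*(B) $(0,\eta)$, where $(Z,E)$ is admissible and $\eta\in Y(Z,E)$.*

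*Proof.* Take the matrices of Lemma 3.3, with $r^\nu_t=0$ on $Z_\xi$ (respectively $Z$) and $r_t^\nu=-1/\nu$ elsewhere. Lemma 3.2 shows that the pairs (A) and (B) are limits of regular normals.

Conversely, let $(U,\eta)$ be the limit of regular normals $(U^\nu,\eta^\nu)$ at points $(M^\nu,r^\nu)\to(\bar M,0)$. We pass to subsequences without further mention. We may assume that $Z:=Z(r^\nu)$ and $E:=E(M^\nu,Z)$ are constant. Then $\eta\in Y(Z,E)$. Put $K:=I\cup Z$.

Suppose first that $U\ne0$. Then $U^\nu=-\mu^\nu(\xi^\nu)'$, where $\mu^\nu$ is the only multiplier and $M^\nu_K\xi^\nu\le0$. We have $\mu^\nu\to\mu$ and $\xi^\nu\to\xi\ne0$. The support $S$ of $\mu^\nu$ is constant, and $E=S\cap\bar T$. By Lemma 2.2(i), $|S|\le n$ and $M_S^\nu\xi^\nu=0$. Hence $(\mu,\xi,S)$ is a critical triple, $Z\subset Z_\xi$, and $(U,\eta)$ is of type (A).

Now let $U=0$. Take $w^{t,\nu}=M^\nu_Kd^{t,\nu}$, $t\in E$, from Lemma 2.2(ii). These vectors lie in the column space of $M_K^\nu$, so they are orthogonal to $\Lambda(M^\nu,Z)$. If all of them stay bounded, their limits show that $(Z,E)$ is admissible, since rank cannot increase in the limit. The pair is then of type (B).

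Otherwise, $w^{t,\nu}_j\to+\infty$ for some $t\in E$ and $j\in K\setminus E$. Then $\|d^{t,\nu}\|\to\infty$, and $\xi:=-\lim d^{t,\nu}/\|d^{t,\nu}\|$ satisfies

$$\bar M_K\xi\le0,\qquad\bar M_E\xi=0.\tag{3.1}$$

We claim that $\Lambda(M^\nu,Z)$ has a vertex $\mu^\nu$ whose support $S_0$ satisfies $|S_0\setminus\{j\}|\le n$. If some vertex has $j$ in its support, take that one; Lemma 2.2(i) gives $|S_0|\le n+1$. If none has, then $-m^\nu_j\notin\operatorname{cone}\{m_k^\nu:k\in K\}$. By separation, $M^\nu_Kd\le0$ for some $d\neq0$, and Lemma 2.2(i) gives $|S_0|\le n$ for every vertex.

We may take $S_0$ constant and $\mu^\nu\to\mu$. Note that $E\subset S_0\setminus\{j\}$. Orthogonality and (2.1) give $\mu_j^\nu w_j^{t,\nu}\le\mu_t^\nu$, so $\mu_j=0$. Therefore $S:=E\cup\operatorname{supp}\mu$ has at most $n$ elements. From (3.1) and $\mu'\bar M\xi=0$ we obtain $\bar M_S\xi=0$. So $(\mu,\xi,S)$ is a critical triple and $Y(Z,E)\subset Y(Z_\xi,S)$. The pair is of type (A) with $\alpha=0$. □

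Admissible pairs enter the formula for the modulus. By the next lemma, they are not needed to decide whether it is finite.

**Lemma 3.5.** *Assume MFCQ. Let $(Z,E)$ be admissible and let $0\ne\eta\in Y(Z,E)$ satisfy $\bar M'\eta=0$. Then $\eta\in Y(Z_\xi,S)$ for some critical triple $(\mu,\xi,S)$.*

*Proof.* Put $K:=I\cup Z$ and $D:=\{t:\eta_t<0\}\subset E$. By MFCQ, $D\neq\emptyset$. For $t\in D$, the vector $w^t$ of Definition 3.1 satisfies $\eta'w^t\ge|\eta_t|>0$, while $\eta$ is orthogonal to the columns of $\bar M_K$. Hence $\operatorname{rank}\bar M_K\le n-1$, and we can fix $\xi\ne0$ with $\bar M_K\xi=0$.

Take $M^\nu$ from Lemma 3.3(ii), and $d^{t,\nu}$, $t\in D$, from Lemma 2.2(ii). Put $g^\nu:=(M^\nu)'\eta$. Then $g^\nu\to0$ and $(g^\nu)'d^{t,\nu}\ge|\eta_t|$, so $g^\nu\neq0$. Consider the polytope

$$\Pi^\nu:=\Big\{\lambda\in\mathbb R^K_+:\ \sum_k\lambda_k=1,\ (M^\nu)'\lambda\in\mathbb Rg^\nu\Big\}.$$

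It is cut out of the orthant by $n$ equations, so its vertices have at most $n$ nonzero coordinates. The relation $(M^\nu)'\lambda=-\tau g^\nu$ defines a linear function $\tau$ on $\Pi^\nu$, which vanishes at every rescaled multiplier. Hence it takes a value $\tau^\nu\ge0$ at some vertex $\lambda^\nu$. Multiplying the relation by $d^{t,\nu}$ gives

$$\lambda_t^\nu\ge\tau^\nu|\eta_t|\qquad(t\in D).$$

Thus $(\tau^\nu)$ is bounded. Moreover $D\subset\operatorname{supp}\lambda^\nu$: this follows from the inequality if $\tau^\nu>0$, and from $D\subset E(M^\nu,Z)$ if $\tau^\nu=0$.

Along a subsequence, $S:=\operatorname{supp}\lambda^\nu$ is constant and $\lambda^\nu\to\lambda\neq0$, with $\bar M'\lambda=0$. Normalizing $\lambda$ gives a multiplier $\mu$. Then $(\mu,\xi,S)$ is a critical triple with $D\subset S$ and $Z\subset Z_\xi$. □

Our characterization uses the following condition.

**(R)** *For every critical triple $(\mu,\xi,S)$, the system*

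$$\alpha H(\mu)\xi=\sum_{t\in\bar T}\eta_t\bar m_t,\qquad\alpha\ge0,\quad\eta\in Y(Z_\xi,S),$$

*has only the solution $(\alpha,\eta)=(0,0)$.*

To include nonlinear perturbations, fix an open ball $B_0$ centered at $\bar x$. For $\varphi=(\varphi_k)_{k\in I\cup T}$ of class $C^2$ on $B_0$, let $P[\varphi]$ be problem $P(\bar p)$ with $f_k+\varphi_k$ in place of $f_k$. Let $\mathcal C[\varphi]$ be its set of critical points in $B_0$. The $C^1$ and $C^2$ norms are taken over $B_0$.

**Theorem 3.6.** *Let $(\bar p,\bar x)\in\operatorname{gph}\mathcal C$. The following conditions are equivalent:*

*(i) $\mathcal C$ has the Aubin property at $(\bar p,\bar x)$;*

*(ii) MFCQ and (R) hold;*

*(iii) there are $\kappa,\varepsilon>0$ and a neighborhood $W$ of $\bar x$ such that*

$$d(x,\mathcal C[\varphi])\le\kappa\|\varphi-\psi\|_{C^1}$$

*whenever $\|\varphi\|_{C^2},\|\psi\|_{C^2}<\varepsilon$ and $x\in\mathcal C[\psi]\cap W$.*

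*Proof.* First, (i) implies MFCQ. Decrease every $\bar b_t$ by $\delta>0$. By (i), the new problem has a feasible point $x^\delta$ with $\|x^\delta-\bar x\|=O(\delta)$. Any cluster point $d$ of $(x^\delta-\bar x)/\delta$ as $\delta\downarrow0$ satisfies $\bar m_t'd\le-1$ for $t\in\bar T$.

(i)⇔(ii). We may now assume MFCQ. For $\zeta=(-\alpha\mu\xi',\eta)$ we have

$$D_xJ(\bar p,\bar x)^*\zeta=\bar M'\eta-\alpha H(\mu)\xi.\tag{3.2}$$

So (R) says that (3.2) vanishes at no nonzero normal of type (A). By Lemma 3.5, a nonzero normal of type (B) at which it vanishes is also of type (A). The equivalence follows from Theorem 2.1 and Proposition 3.4.

(iii)⇒(i). Take $\varphi$ and $\psi$ affine.

(i)⇒(iii). We use the Lyusternik–Graves iteration. Put

$$\pi_\varphi(x):=\bar p+\Big((\nabla\varphi_k(x))_{k\in I\cup T},\ (\nabla\varphi_t(x)'x-\varphi_t(x))_{t\in T}\Big).$$

For $x\in B_0$, we have $x\in\mathcal C[\varphi]$ if and only if $x\in\mathcal C(\pi_\varphi(x))$. There is a constant $c$ such that $\|\pi_\varphi(x)-\pi_\psi(x)\|\le c\|\varphi-\psi\|_{C^1}$ and $\pi_\varphi$ is $c\|\varphi\|_{C^2}$-Lipschitz on $B_0$.

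Let $\kappa_0$ be an Aubin constant for $\mathcal C$, and let $\kappa_0c\varepsilon\le1/2$. Given $x^0\in\mathcal C[\psi]\cap W$, choose $x^{l+1}\in\mathcal C(\pi_\varphi(x^l))$ nearest to $x^l$. By induction,

$$\|x^{l+1}-x^l\|\le2^{-l}\kappa_0c\|\varphi-\psi\|_{C^1},$$

and for small $\varepsilon$ and $W$ all points and parameters stay where the Aubin estimate applies. Since $\operatorname{gph}\mathcal C$ is closed, the limit lies in $\mathcal C[\varphi]$. Thus (iii) holds with $\kappa=2\kappa_0c$. □

To pass from critical points to efficient points we strengthen (R).

**(R⁺)** *For every critical triple $(\mu,\xi,S)$:*

*(a) $\bar M'\eta\ne0$ for all $\eta\in Y(Z_\xi,S)\setminus\{0\}$;*

*(b) $\xi'H(\mu)\xi>0$.*

Condition (R⁺) implies (R), because $\eta'\bar M\xi\le0$ on $Y(Z_\xi,S)$. For $q=1$ it covers two classical situations. It holds under linear independence and the strong second-order condition of [15]. It also holds, vacuously, under the Nürnberger condition, which requires MFCQ and that every multiplier use at least $n$ constraints.

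**Theorem 3.7.** *Let $(\bar p,\bar x)\in\operatorname{gph}\mathcal C$. The following conditions are equivalent:*

*(i) $\mathcal C$ has the Aubin property at $(\bar p,\bar x)$, and there are $\varepsilon>0$ and an open ball $B\subset B_0$ around $\bar x$ such that $\mathcal C[\varphi]\cap B$ is the efficient set of $P[\varphi]$ restricted to $B$ whenever $\|\varphi\|_{C^2}<\varepsilon$;*

*(ii) MFCQ and (R⁺) hold.*

*Proof.* (ii)⇒(i). Theorem 3.6 gives the Aubin property. Suppose that the second assertion fails. Then there are $\varphi^\nu\to0$ in $C^2$, critical points $x^\nu\to\bar x$ of $P[\varphi^\nu]$, and feasible points $y^\nu\to\bar x$ that dominate $x^\nu$.

Along a subsequence, the active set $Z$ at $x^\nu$ is constant, multipliers $\mu^\nu$ at $x^\nu$ converge to some $\mu\in\Lambda(\bar M,Z)$, and $(y^\nu-x^\nu)/\|y^\nu-x^\nu\|\to\xi$. The mean value theorem gives $\bar M_{I\cup Z}\xi\le0$. The Lagrangian with weights $\mu^\nu$ has zero gradient at $x^\nu$ and is no larger at $y^\nu$. By Taylor's formula, $\xi'H(\mu)\xi\le0$.

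This inequality is linear in $\mu$, so it holds at some vertex of $\Lambda(\bar M,Z)$. By Lemma 2.2(i), that vertex, $\xi$ and the support of the vertex form a critical triple. This contradicts (b).

(i)⇒(ii). Theorem 3.6 gives MFCQ and (a). Suppose that $\xi'H(\mu)\xi\le0$ for a critical triple $(\mu,\xi,S)$, and take $M^\nu$ and $\mu^\nu$ from Lemma 3.3(i). By a small affine perturbation, make $M^\nu$ the matrix of gradients at $\bar x$ and $S\cap\bar T$ the active set. Then subtract $\gamma\|x-\bar x\|_2^2$ from each objective, with $\gamma>0$ small and fixed. For large $\nu$ the perturbation has $C^2$ norm below $\varepsilon$, the point $\bar x$ is critical, and the Hessian of the Lagrangian with weights $\mu^\nu$ is negative on $\xi$.

Choose $i\in S\cap I$. The gradients indexed by $S\setminus\{i\}$ are independent and orthogonal to $\xi$. So there is a $C^2$ curve leaving $\bar x$ with velocity $\xi$ along which the corresponding functions are constant. Near $\bar x$ this curve is feasible, and the Lagrangian decreases strictly along it. Hence so does the $i$-th objective. The objectives outside $S$ decrease to first order. Thus $\bar x$ is not efficient in $B$, a contradiction. □

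For convex programs, (R⁺) characterizes the stability of the efficient set with no further assumption.

**Theorem 3.8.** *Let all $f_k$ be convex and let $\bar x\in\mathcal S(\bar p)$. The following conditions are equivalent:*

*(i) $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$;*

*(ii) $\mathcal C$ has the Aubin property at $(\bar p,\bar x)$;*

*(iii) MFCQ and (R⁺) hold.*

*In that case the graphs of $\mathcal S$ and $\mathcal C$ coincide near $(\bar p,\bar x)$.*

*Proof.* (i)⇒(ii). MFCQ follows as in Theorem 3.6. Let $(p,x)\in\operatorname{gph}\mathcal C$ be near $(\bar p,\bar x)$, with multiplier $\mu$. Take strictly positive weights $\lambda^\nu\to\mu_I$ with sum one. Define $p^\nu$ by adding $\sum_{j\in I}(\mu_j-\lambda^\nu_j)m_j(p,x)$ to every $a_i$, $i\in I$. Then $p^\nu\to p$, and $(\lambda^\nu,\mu_{\bar T})$ is a multiplier of $P(p^\nu)$ at $x$. By convexity $x$ minimizes a positive combination of the objectives, so $x\in\mathcal S(p^\nu)$. Consequently, for $\tilde p$ near $\bar p$,

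$$d(x,\mathcal C(\tilde p))\le d(x,\mathcal S(\tilde p))\le\kappa\|p^\nu-\tilde p\|\to\kappa\|p-\tilde p\|.$$

(ii)⇒(iii). Theorem 3.6 gives MFCQ and (R). Hence (a) holds, and $H(\mu)\xi\neq0$ for every critical triple. As $H(\mu)$ is positive semidefinite, (b) follows.

(iii)⇒(i). By Theorem 3.7, for $p$ near $\bar p$ the critical points near $\bar x$ are locally efficient. By convexity they are efficient. So the graphs coincide locally, and $\mathcal S$ inherits the Aubin property. □

**Remark 3.9.** Without convexity, (R) is strictly weaker than (R⁺). Minimize $(-x^2,-x)$ subject to $x\le b$, at $\bar b=\bar x=0$. The critical triples have $\mu$ and $S$ concentrated on the first objective, $\xi>0$ and $Y(Z_\xi,S)=\{0\}$. So (R) holds and (b) fails. For $b>0$ the critical set is $(-\infty,0]\cup\{b\}$, while the efficient set is $(-\infty,-b)\cup\{b\}$.

Finally, a Sard argument in the manner of [18, 19] shows that the criterion typically holds at all critical points at once.

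**Theorem 3.10.** *If all $f_k$ are of class $C^{q+1}$, then for almost every $p\in\mathcal P$ the mapping $\mathcal C$ has the Aubin property at $(p,x)$ for every $x\in\mathcal C(p)$.*

*Proof.* Fix $Z\subset T$ and $\emptyset\ne S\subset I\cup Z$. For $\mu$ in the hyperplane $\sum_{k\in S}\mu_k=1$ of $\mathbb R^S$, define

$$\Phi(p,x,\mu):=\Big(\sum_{k\in S}\mu_km_k(p,x),\ (r_t(p,x))_{t\in Z}\Big).$$

This map is $C^q$ and $D_p\Phi$ is surjective. Its zero set is therefore a $C^q$ manifold of dimension

$$\dim\mathcal P+|S|-1-|Z|\le\dim\mathcal P+q-1.$$

By Sard's theorem, almost every $p$ is a regular value of the projection of this manifold onto $\mathcal P$. For such $p$, the derivative $D_{(x,\mu)}\Phi$ is surjective at every zero of $\Phi(p,\cdot,\cdot)$.

Take $p$ with this property for all $(Z,S)$, and let $x\in\mathcal C(p)$ have active set $Z$. If MFCQ failed at $x$, there would be a zero with $S\subset Z$. Surjectivity is impossible there, because $n+|S|-1<n+|Z|$. If (R) failed, then, after rescaling $\mu$ and $\alpha$, the nonzero vector $(\alpha\xi,-\eta)$ would annihilate the range of $D_{(x,\mu)}\Phi$. So Theorem 3.6 applies. □

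## 4 Lipschitz Modulus

Since Proposition 3.4 is an equality, it also determines the modulus. The formula has a first-order part, which carries the factor $\|\bar x\|+1$ found in [4], and a part that involves curvature.

**Theorem 4.1.** *If $\mathcal C$ has the Aubin property at $(\bar p,\bar x)$, then*

$$\operatorname{lip}\mathcal C(\bar p,\bar x)=\max\{\ell_1,\ell_2\}.$$

*Here*

$$\ell_1:=(\|\bar x\|+1)\,\sup\frac{\|\eta\|_1}{\big\|\sum_{t\in\bar T}\eta_t\bar m_t\big\|_*},$$

*the supremum being over all admissible pairs $(Z,E)$ and all $0\ne\eta\in Y(Z,E)$, and*

$$\ell_2:=\sup\frac{\alpha\|\xi\|+\sum_{t\in\bar T}\big(\|\alpha\mu_t\xi-\eta_t\bar x\|+|\eta_t|\big)}{\big\|\alpha H(\mu)\xi-\sum_{t\in\bar T}\eta_t\bar m_t\big\|_*},$$

*the supremum being over all critical triples $(\mu,\xi,S)$ and all nonzero $(\alpha,\eta)\in\mathbb R_+\times Y(Z_\xi,S)$. If all $f_k$ are convex and $\bar x\in\mathcal S(\bar p)$, the same number equals $\operatorname{lip}\mathcal S(\bar p,\bar x)$.*

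*Proof.* MFCQ holds by Theorem 3.6. Let $\zeta=(-\alpha\mu\xi',\eta)$. The components of $D_pJ(\bar p,\bar x)^*\zeta$ corresponding to $a_i$ ($i\in I$), to $a_t$ and to $b_t$ ($t\in\bar T$) are, respectively,

$$-\alpha\mu_i\xi,\qquad\eta_t\bar x-\alpha\mu_t\xi,\qquad-\eta_t.$$

The remaining components vanish. The dual norm of $\mathcal P$ is the sum of the norms of the components, and $\sum_{i\in I}\mu_i=1$. Hence $\|D_pJ(\bar p,\bar x)^*\zeta\|_*$ is the numerator in $\ell_2$. For $\zeta=(0,\eta)$ it reduces to $(\|\bar x\|+1)\|\eta\|_1$. The denominators come from (3.2). Theorem 2.1 and Proposition 3.4 now give the formula, and Theorem 3.8 gives the last assertion. □

For instance, when no constraint is active the formula reads

$$\operatorname{lip}\mathcal C(\bar p,\bar x)=\sup\Big\{\frac{\|\xi\|}{\|H(\mu)\xi\|_*}:\ \mu\in\Lambda(\bar M,\emptyset),\ |\operatorname{supp}\mu|\le n,\ \xi\ne0,\ \bar M\xi\le0\Big\}.$$

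The local moduli also control the whole critical set in the Hausdorff distance $d_H$.

**Corollary 4.2.** *Suppose that $P(\bar p)$ is feasible and that the feasible sets for $p$ near $\bar p$ lie in a common bounded set. Then $\mathcal C$ is Lipschitz continuous for $d_H$ near $\bar p$ if and only if MFCQ and (R) hold at every point of $\mathcal C(\bar p)$. In that case*

$$\limsup_{p,\tilde p\to\bar p,\ p\ne\tilde p}\frac{d_H(\mathcal C(p),\mathcal C(\tilde p))}{\|p-\tilde p\|}=\sup_{x\in\mathcal C(\bar p)}\operatorname{lip}\mathcal C(\bar p,x).$$

*Proof.* Necessity and the inequality "$\ge$" follow from the definitions and Theorem 3.6. For the converse, fix $\delta>0$. Each $x\in\mathcal C(\bar p)$ has an open neighborhood on which the Aubin estimate holds with constant $\operatorname{lip}\mathcal C(\bar p,x)+\delta$. Finitely many of these neighborhoods cover the compact set $\mathcal C(\bar p)$. By boundedness and closedness of the graph, they cover $\mathcal C(p)$ for all $p$ near $\bar p$. The largest of the corresponding constants is then a Lipschitz constant for $d_H$. Let $\delta\downarrow0$. □

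We now turn to linear programs, where $\bar m_k=\bar a_k$. Let $\mathcal S_{\rm can}$ be the restriction of $\mathcal S$ to canonical perturbations of $\bar p$, and put

$$\mathcal Z:=\big\{Z\subset\bar T:\ 0\in\operatorname{conv}\{\bar a_k:k\in I\cup Z\}\big\},\qquad E(Z):=\{t\in Z:\ Z\setminus\{t\}\notin\mathcal Z\}.$$

**Corollary 4.3.** *Let $f_k=0$ for all $k$, and let $\bar x\in\mathcal S(\bar p)$. The following conditions are equivalent:*

*(i) $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$;*

*(ii) $\mathcal S_{\rm can}$ has the Aubin property at $(\bar p,\bar x)$;*

*(iii) $P(\bar p)$ has a Slater point, and $0\in\operatorname{int}\operatorname{conv}\{\bar a_k:k\in I\cup Z\}$ for every $Z\in\mathcal Z$.*

*In that case $\operatorname{lip}\mathcal S(\bar p,\bar x)=(\|\bar x\|+1)\operatorname{lip}\mathcal S_{\rm can}(\bar p,\bar x)$ and*

$$\operatorname{lip}\mathcal S_{\rm can}(\bar p,\bar x)=\max_{Z\in\mathcal Z,\ D\subset E(Z)}\frac1{d_*\big(0,\operatorname{conv}\{-\bar a_t,\ t\in D;\ \bar a_t,\ t\in Z\setminus D\}\big)},\tag{4.1}$$

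*where $d_*$ is the distance in the dual norm and $Z=\emptyset$ contributes $0$.*

*Proof.* For linear constraints, MFCQ is the Slater condition. Since $H(\mu)=0$, condition (R⁺) says that there is no critical triple. A critical triple puts $0$ on the boundary of the convex hull in (iii) for $Z=S\cap\bar T$. Conversely, under MFCQ, if $0$ is on that boundary for some $Z$, a supporting direction and Lemma 2.2(i) produce a critical triple. So (i)⇔(iii) by Theorem 3.8, and (i)⇒(ii) is trivial.

Assume (ii). The proof of (i)⇒(ii) in Theorem 3.8 uses only canonical perturbations. Hence MFCQ holds and the canonical restriction of $\mathcal C$ has the Aubin property. Suppose that $(\mu,\xi,S)$ is a critical triple. Increase $\bar b_t$ by a small $\delta>0$ for $t\in\bar T\setminus S$. Then $\bar x$ remains critical, and in some ball around it only constraints in $S$ can be active. Now replace each $\bar a_i$, $i\in I$, by $\bar a_i-\varepsilon\xi$. Multiplying the multiplier equation by $\xi$ shows that this ball contains no critical point, however small $\varepsilon>0$ is. This contradicts the Aubin property, so (iii) holds.

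Under (iii), the family $\mathcal Z$ is the same for all matrices near $\bar M$. Near $(\bar M,0)$, the set $\Sigma$ is thus the product of the space of matrices with $\Sigma_0:=\{r\le0:Z(r)\in\mathcal Z\}$. By Lemma 3.2,

$$N_{\Sigma_0}(0)=\bigcup_{Z\in\mathcal Z}Y(Z,E(Z)).$$

Both graphs are locally inverse images of $\Sigma_0$ under $(r_t)_{t\in\bar T}$, whose derivative in $b$ is surjective. Theorem 2.1 gives the supremum of $\|\eta\|_1/\|\bar M'\eta\|_*$ over this cone for $\mathcal S_{\rm can}$, and $\|\bar x\|+1$ times that number for $\mathcal S$. Sorting the vectors $\eta$ by their set $D$ of negative coordinates yields (4.1). □

For $q=1$, condition (iii) is the Nürnberger condition. The optimal bases $Z$ then have $E(Z)=Z$ and give the terms of the formula in [4, Thm. 4.1].

The two final examples show that neither the modulus nor the Aubin property is obtained by taking the worst case over the weighted-sum problems.

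**Example 4.4.** In Euclidean $\mathbb R^2$, with $0<\varepsilon<1$, minimize $(x_1,x_2)$ subject to $\bar a_1'x\le0$ and $\bar a_2'x\le0$, where

$$\bar a_1=-(1,1-\varepsilon)',\qquad\bar a_2=-(1-\varepsilon,1)'.$$

At $\bar x=0$ we have $\mathcal Z=\{\{1\},\{2\},\{1,2\}\}$, and condition (iii) of Corollary 4.3 holds. Since $E(\{1,2\})=\emptyset$, formula (4.1) gives

$$\operatorname{lip}\mathcal S(\bar p,0)=\frac1{d(0,\operatorname{conv}\{\bar a_1,\bar a_2\})}=\frac{\sqrt2}{2-\varepsilon}.$$

A weighted-sum problem solved by $0$ either fails the Nürnberger condition or has modulus

$$\frac1{d(0,\operatorname{conv}\{\bar a_1,-\bar a_2\})}=\frac{\sqrt2}{\varepsilon}.$$

For small $\varepsilon$ the vertex moves quickly, but it slides almost along the efficient set, which moves slowly.

**Example 4.5.** In $\mathbb R^4$, minimize the three functions $c_i'x+\frac12\|x\|_2^2$, where

$$c_1=(-2,-2,1,0)',\qquad c_2=(4,-2,1,0)',\qquad c_3=(-2,4,1,0)',$$

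subject to

$$x_1-x_3\le0,\qquad-x_1-x_3\le0,\qquad x_2-x_3\le0,\qquad-x_2-x_3\le0.$$

These constraints are modeled on Robinson's example of a non-Lipschitz minimizer [16]. Let $\bar x=0$. The linear dependencies among the four constraint gradients are the multiples of $\eta^0=(1,1,-1,-1)$.

The negative of each constraint gradient is a combination of $c_1,c_2,c_3$ with positive coefficients. So $0$ is efficient, and every multiplier uses all three objectives and at least one constraint. A critical triple must therefore have $S=I\cup\{t\}$ for a single constraint $t$, and the vectors of $Y(Z_\xi,S)$ have at most one negative coordinate. Nonzero multiples of $\eta^0$ have two, so (a) holds. MFCQ is clear, and (b) holds because $H(\mu)=\mathrm{Id}$. By Theorem 3.8, the efficient set mapping has the Aubin property at $0$.

Now take any weighted-sum problem solved by $0$. By Carathéodory's theorem, it has a multiplier whose constraint part is supported in a set $D$ of three constraints. Let $S$ consist of $D$ and the objective, and let $\xi=e_4$. This gives a critical triple, and one of $\pm\eta^0$ lies in $Y(Z_\xi,S)$. So (a) fails: none of these scalar problems has the Aubin property at $0$ under full perturbations.
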